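# ADVERSARIAL TRAINING CAN BE EXPONENTIALLY OVERCONFIDENT: A SHARP CHARACTERIZATION FOR LINEAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial training is usually regarded as a regularizer that makes a classifier less confident. We determine how badly this can fail for linear classifiers that minimize the $l_2$ adversarial objective on data with overlapping classes. Under the logistic loss, a minimizer with training error $\rho\to0$ can predict for itself an error as small as $(2+o(1))\sqrt{\rho/e}\,e^{-\kappa/(2\rho)}$, where $\kappa=0.278\ldots$, and no smaller. Standard training always predicts $\Omega(\rho/\log(1/\rho))$. For the same loss, if the standard solution has norm $a/\varepsilon>0$, then the possible norms of the adversarial solution at radius $\varepsilon$ are exactly the numbers in $[0,\Psi(a)/\varepsilon)$, where $\Psi(a)=\max_{0\le s\le a}\{s+(a-s)e^s\}\sim e^{a-1}$. Among $C^2$ strictly convex losses decreasing to zero, only the exponential losses guarantee that adversarial training never increases the norm. For softmax regression with three classes, no function can replace $\Psi$.

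## 1 INTRODUCTION

Small perturbations of an input can change the prediction of an accurate classifier (Goodfellow et al., 2015). Adversarial training (Madry et al., 2018) counters them by minimizing the worst loss near each sample. For a linear classifier and radius $\varepsilon$, the objective is

$$\mathcal L_\varepsilon(w)=\frac1N\sum_{i=1}^N\max_{\|x-x_i\|\le\varepsilon}\ell(y_iw^Tx).\tag{1}$$

We write $w_\varepsilon$ for its minimizer, so $w_0$ is the result of standard training.

The paper *The Effect of Adversarial Training: A Theoretical Characterization*, cited below as EAT, argues that a large radius forces low confidence on every data point, lower than standard training gives. Its Theorem 2 treats non-separable data and the loss $e^{-t}$, and bounds the logits in terms of $\varepsilon\|w_\varepsilon\|$. EAT asserts that the conclusion extends to its other losses, including the logistic loss of its experiments. We ask how much of such a statement can be true, and we find the best possible bounds.

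We first compare confidence with accuracy. Under the logistic loss, $w_\varepsilon$ can misclassify 1% of the training set while giving each prediction a probability of being wrong below $10^{-6}$. Theorem 1 finds the worst case as the error tends to zero, including the leading constant. A polynomial version of the effect occurs on every spanning dataset of margin larger than $\varepsilon>0$, once slight label noise is added. We also give an example, within the large-radius regime of EAT, where adversarial training raises the confidence on every point. It works for every convex decreasing loss with Lipschitz derivative and exponential tail.

We then compare adversarial training with standard training. For the logistic loss, Theorem 2 describes all possible pairs $(\varepsilon\|w_0\|,\varepsilon\|w_\varepsilon\|)$. It implies that the largest ratio $\|w_\varepsilon\|/\|w_0\|$ on $N$ points is $(\kappa+o(1))N/\log N$. Theorem 3 shows that exponential losses are the only ones in a broad class for which the norm always shrinks. Theorem 4 shows that with three classes the second quantity has no bound in terms of the first.

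### 1.1 RELATED WORK

Linear adversarial training has often been compared with norm penalties (Xu et al., 2009; Goodfellow et al., 2015; Galloway et al., 2018; Ribeiro et al., 2023). Huang et al. (2015) prove that adversarial logistic regression has bounded solutions once the radius exceeds the margin. Li et al. (2019) prove that, for the exponential loss and such radii, the problem is equivalent to a norm-penalized one. They also show that with a smaller radius on separable data, where no minimizer exists, the iterates diverge faster than in standard training. Exact asymptotics are known for Gaussian data (Javanmard & Soltanolkotabi, 2020; Taheri et al., 2020). We know of no earlier bound on $\|w_\varepsilon\|$ in terms of $\|w_0\|$ and $\varepsilon$ alone for the logistic loss.

Grabinski et al. (2022) report that robust networks are less overconfident than standard ones. Bai et al. (2021) show that sampling error makes ordinary logistic regression overconfident by an amount of order $d/N$. The effect studied here occurs in dimension one and persists with unlimited data.

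In one dimension, (1) is a portfolio problem in which $\varepsilon$ is the safe rate of return. Fishburn & Porter (1976) observed that raising this rate can increase the risky investment, which is the mechanism of our one-dimensional examples. Theorem 3 is in the spirit of the negative results of Hart (1975) on portfolios with several assets. Our constructions use standard convex duality for moment conditions, and Lemma 2(ii) is a variant of the averaging-set theorem of Seymour & Zaslavsky (1984). We prove everything we use from these sources.

## 2 NOTATIONS AND ASSUMPTIONS

**Notations.** The norm is Euclidean and logarithms are natural. Except in Section 4.3 and Appendix F, the labels are $\pm1$, and we follow EAT in writing $x_i\in\mathbb R^d$ for $y_ix_i$. Points may repeat. For a decreasing loss, (1) becomes

$$\mathcal L_\varepsilon(w)=\frac1N\sum_{i=1}^N\ell(q_i),\qquad q_i=w^Tx_i-\varepsilon\|w\|.$$

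We call $q_i$ the adversarial margin of $x_i$. We put $\varphi=-\ell'$ and $g(t)=t\varphi(t)$.

**Definition 1** (Confidence and doubt). *As in EAT, the confidence of $w$ on $x_i$ is $1/(1+e^{-|w^Tx_i|})$. The doubt of $w$ is one minus its average confidence:*

$$D(w)=\frac1N\sum_{i=1}^N\frac1{1+e^{|w^Tx_i|}}.$$

*The error of $w$ is the fraction of indices with $w^Tx_i\le0$.*

The doubt is the error that the classifier predicts for itself. For a calibrated classifier the two agree. The following assumptions hold unless we say otherwise.

**Assumption 1.** *The loss $\ell:\mathbb R\to\mathbb R$ is $C^2$, strictly convex and decreasing, and $\ell(t)\to0$ as $t\to\infty$.*

**Assumption 2** (Overlap). *For every $h\ne0$, some $x_i$ has $h^Tx_i<0$.*

Overlap is the usual condition under which standard training has a unique minimizer (Albert & Anderson, 1984). Assumption 1 gives $\varphi>0$. It also gives $g(t)\to0$ as $t\to\infty$, because $g(t)\le2\ell(t/2)$ for $t>0$.

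For the logistic loss $\ell(t)=\log(1+e^{-t})$, we have $\varphi(t)=1/(1+e^t)$ and $g(-t)=g(t)-t$. Let $\kappa=0.27846\ldots$ solve $\kappa e^{1+\kappa}=1$. Then $g$ increases up to $t=1+\kappa$, decreases afterwards, and has maximum value $\kappa$.

## 3 ADVERSARIAL TRAINING CAN BE EXPONENTIALLY OVERCONFIDENT

All our arguments start from the optimality condition, proved in Appendix A.

**Lemma 1.** *For every $\varepsilon\ge0$, $\mathcal L_\varepsilon$ has a unique minimizer $w_\varepsilon$. A vector $w$ equals $w_\varepsilon$ if and only if*

$$\sum_i\varphi(q_i)(x_i-\varepsilon v)=0\tag{2}$$

*for some $v$ with $\|v\|\le1$ and $v^Tw=\|w\|$. In particular, $\sum_i g(q_i)=0$ at $w_\varepsilon$.*

The main result of this section is the following.

**Theorem 1.** *Let $\ell$ be the logistic loss. For rational $\rho>0$, let $D^*(\rho)$ be the infimum of $D(w_\varepsilon)$ over all dimensions, overlapping datasets and radii for which $w_\varepsilon$ has error $\rho$. As $\rho\to0$,*

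$$D^*(\rho)=(2+o(1))\sqrt{\rho/e}\,\exp\Big(-\frac{\kappa}{2\rho}\Big).\tag{3}$$

*In contrast, whenever $w_0$ has error $\rho\in(0,1/2]$,*

$$D(w_0)\ge\frac{\rho}{4\log(1/\rho)}-\rho^2.\tag{4}$$

The proof is in Appendix B. The extremal datasets have just two distinct points. Let $\tau(\rho)>0$ be the unique solution of

$$\tau-g(\tau)=\kappa(1-\rho)/\rho,\qquad\text{so that}\qquad\tau(\rho)=\kappa/\rho-\kappa+o(1).\tag{5}$$

For $d=1$ and $w>0$, condition (2) is equivalent to $\sum_i g(q_i)=0$. This gives a *two-point rule*: if a fraction $1-\rho$ of the points have adversarial margin $1+\kappa$ and the rest have adversarial margin $-\tau(\rho)$, then $w=w_\varepsilon$.

**Example 1.** *Take inputs $\pm1$ labelled by their sign, and flip a fraction $\rho\le1/5$ of the labels. The signed points are $1$ and $-1$, with frequencies $1-\rho$ and $\rho$. The logistic model is well specified, and $w_0=\log\frac{1-\rho}{\rho}$ has doubt exactly $\rho$. By the two-point rule,*

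$$w=\frac{\tau(\rho)+1+\kappa}{2}=\frac\kappa{2\rho}+\frac12+o(1)$$

*is the adversarial solution at radius $\varepsilon=1-(1+\kappa)/w$. It makes the same predictions as $w_0$, with doubt $\Theta(e^{-\kappa/(2\rho)})$.*

Plain label noise therefore attains the exponent in (3). The radius in this example depends on $\rho$. At a fixed radius the overconfidence is at least polynomial, whatever the geometry of the clean data.

**Proposition 1.** *Let $\ell$ be the logistic loss. Fix points $x_1,\dots,x_n$ spanning $\mathbb R^d$, with margin $\gamma=\max_{\|h\|=1}\min_ih^Tx_i>\varepsilon$. Give each $x_i$ frequency $(1-\rho)/n$ and each $-x_i$ frequency $\rho/n$. For small rational $\rho>0$, the error of $w_\varepsilon$ is $\rho$, and its confidence on every point is $1-O(\rho^{\gamma/(\gamma-\varepsilon)})$. The constant depends on the points and on $\varepsilon$.*

The next result covers every loss that satisfies Assumptions 1 and 2 of EAT with a global Lipschitz constant. It does not need our Assumption 1.

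**Proposition 2.** *Let $\ell$ be positive and convex, with $\varphi$ positive and Lipschitz, and $\varphi(t)=O(e^{-t})$ as $t\to\infty$. Take $N-1$ points at $1$ and one point at $-1/2$, and let $\varepsilon=1-N^{-1/2}$. For large $N$, every standard minimizer lies in $(0,\log N+O(1)]$, and every adversarial minimizer is at least $c\sqrt N$, where $c>0$ depends only on $\ell$.*

Both propositions are proved in Appendix B. We add two remarks.

- The data in Proposition 2 are not separable. For $N\ge16$ they satisfy the condition $\varepsilon\ge\frac12\max_{i,j}\|x_i-x_j\|$ of EAT. Its low-confidence conclusion thus fails on every point, for all these losses.
- The loss $e^{-t}$ has no global Lipschitz constant for its derivative, so Proposition 2 does not apply to it. Section 4.2 shows that it is a true exception.

## 4 HOW MUCH ADVERSARIAL TRAINING CAN INFLATE THE WEIGHTS

The number $\varepsilon\|w\|$ is the logit that $w$ assigns at distance $\varepsilon$ from its decision boundary. We now compare this number for $w_0$ and $w_\varepsilon$.

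### 4.1 AN EXACT LAW FOR THE LOGISTIC LOSS

For $a\ge0$ define

$$\Psi(a)=\max_{0\le s\le a}\big\{s+(a-s)e^s\big\}.$$

This function is continuous, and $\Psi(a)=a+a^2/4+O(a^3)$ near zero. We always have $\Psi(a)\le e^{a-1}+a$. For $a\ge1$, the choice $s=a-1$ shows that this is tight to within $1$.

**Theorem 2.** *Let $\ell$ be the logistic loss.*

*(i) For every overlapping dataset and all $0\le\varepsilon'<\varepsilon$,*

$$(\varepsilon-\varepsilon')\|w_\varepsilon\|\le\Psi\big((\varepsilon-\varepsilon')\|w_{\varepsilon'}\|\big),$$

*with strict inequality if $w_{\varepsilon'}\ne0$. In particular, $\varepsilon\|w_\varepsilon\|\le\Psi(\varepsilon\|w_0\|)$.*

*(ii) For all $\varepsilon>0$, $a>0$ and $0\le b<\Psi(a)$, some overlapping dataset in $\mathbb R^2$ has $\varepsilon\|w_0\|=a$ and $\varepsilon\|w_\varepsilon\|=b$.*

The bound involves neither the dimension, nor the sample size, nor the size of the data. It also determines the worst case at a given sample size.

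**Corollary 1.** *For the logistic loss, the supremum of $\|w_\varepsilon\|/\|w_0\|$ over all dimensions, all radii and all overlapping $N$-point datasets with $w_0\neq0$ is $(\kappa+o(1))N/\log N$.*

The proofs are in Appendix D. The idea is to prescribe both minimizers and treat the dataset as the unknown. Condition (2) is linear in the empirical distribution, so the dataset exists unless a pointwise inequality forbids it. For the logistic loss, the behavior at infinity leaves only one candidate inequality, and that inequality holds exactly when $b\ge\Psi(a)$.

The proofs of Theorem 2(i) and of the lower bound in (3) use only the facts $v^Tw=\|w\|$ and $v^Th\le\|h\|$ for all $h$. These two bounds therefore hold for $l_p$ attacks as well, with the weights measured in the dual norm.

### 4.2 ONLY EXPONENTIAL LOSSES ALWAYS SHRINK THE WEIGHTS

One might hope to restore the regularizing effect by changing the loss. There is only one way to do so.

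**Theorem 3.** *For a loss satisfying Assumption 1, the following are equivalent.*

*(a) $\ell(t)=Ce^{-\lambda t}$ for some $C,\lambda>0$.*

*(b) On every overlapping dataset, $\|w_\varepsilon\|$ is nonincreasing in $\varepsilon$.*

*(c) On every overlapping dataset in $\mathbb R^2$, $\|w_1\|\le\|w_0\|$.*

The implication (a)⇒(b) follows from the known equivalence with a norm penalty (Li et al., 2019). The new part is the converse, proved in Appendix E. It shows that the choice of loss in Theorem 2 of EAT is essential to any general comparison of the two norms.

### 4.3 THERE IS NO LAW FOR THREE CLASSES

Now let the labels be $1,2,3$. A classifier is a triple $W=(w^1,w^2,w^3)$ of vectors with sum zero. Its loss and its size are

$$c(W;x,y)=\log\sum_{k=1}^3e^{(w^k-w^y)^Tx},\qquad\|W\|=\max_{j,k}\|w^j-w^k\|.$$

With two classes these reduce to the logistic loss and $\|w\|$. Let $W_\varepsilon$ minimize the average of $\max_{\|z\|\le\varepsilon}c(W;x_i+z,y_i)$.

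**Theorem 4.** *For all $\varepsilon,a,b>0$, there is a three-class dataset in $\mathbb R^4$ on which $W_0$ and $W_\varepsilon$ exist, are unique, and satisfy $\varepsilon\|W_0\|<a$ and $\varepsilon\|W_\varepsilon\|>b$.*

The proof is in Appendix F. It makes one pair of classes obey the binary law and shows that the third class is then essentially unconstrained.

## 5 NUMERICAL ILLUSTRATION

The table evaluates the formulas of Example 1. In each row, both classifiers have error $\rho$, and the standard classifier has doubt $\rho$.

| Error $\rho$ | Radius $\varepsilon$ | $w_0$ | $w_\varepsilon$ | Doubt $D(w_\varepsilon)$ |
|---|---|---|---|---|
| 0.05 | 0.612 | 2.94 | 3.30 | $3.6\times10^{-2}$ |
| 0.02 | 0.829 | 3.89 | 7.46 | $5.7\times10^{-4}$ |
| 0.01 | 0.911 | 4.60 | 14.42 | $5.4\times10^{-7}$ |
| 0.001 | 0.991 | 6.91 | 139.73 | $2.1\times10^{-61}$ |

These values are compatible with Figure 4 of EAT, where all confidences are near 50%. If $\bar x$ is the mean of the signed points, Jensen's inequality gives $\mathcal L_\varepsilon(w)\ge\ell(w^T\bar x-\varepsilon\|w\|)$. Hence the only minimizer is zero whenever $\varepsilon>\|\bar x\|$, with or without overlap. Liu et al. (2020) describe this collapse at large radii. The experiment in EAT has $\|\bar x\|\approx0.71$ and $\varepsilon=1$, so it lies beyond the collapse. The overconfidence in our table occurs before it.

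## 6 CONCLUSION

For linear classifiers on overlapping data, adversarial training is guaranteed to shrink the weights only under an exponential loss, within the class of Assumption 1. Under the logistic loss it can increase the logits exponentially, and Theorems 1 and 2 give the sharp limits. Our results concern exact minimizers. The datasets in Section 3 and Corollary 1 are explicit. Those in Theorems 2–4 come from an existence argument that does not control their size. We leave open the analogue of (3) for three or more classes.

## A PROOF OF LEMMA 1

Each $q_i$ is concave in $w$, and $\ell$ is convex and decreasing, so $\mathcal L_\varepsilon$ is convex. By overlap and compactness, $\min_iw^Tx_i\le-c\|w\|$ for some $c>0$. Since $\ell>0$ and $\ell(t)\to\infty$ as $t\to-\infty$, the objective is coercive and has a minimizer.

Two minimizers $w,w'$ must have the same adversarial margins, since otherwise strict convexity of $\ell$ would make their midpoint better. Thus $(w-w')^Tx_i$ does not depend on $i$. Overlap, applied to $\pm(w-w')$, forces $w=w'$.

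At $w\ne0$, condition (2) says that the gradient vanishes. At $w=0$, the derivative in direction $h$ is $\varphi(0)(\varepsilon\|h\|-h^T\bar x)$. It is nonnegative for all $h$ exactly when $\|\bar x\|\le\varepsilon$, which is again (2). The last claim follows by taking the inner product of (2) with $w$. ∎

## B PROOFS FOR SECTION 3

### B.1 PROOF OF THEOREM 1

**Lower bound in (3).** Take any sequence of instances with $\rho\to0$, and put $M=\kappa/(2\rho)$. We may assume that $D=D(w_\varepsilon)\le e^{-M}$, since the other instances satisfy the bound. Write $m_i=w_\varepsilon^Tx_i$ and $b=\varepsilon\|w_\varepsilon\|$. Define three averages:

- $G$ is the average of $g(m_i-b)$ over the correctly classified points;
- $t$ is the average of $|m_i|$ over the misclassified points;
- $H\in[0,\kappa]$ is the average of $g(|m_i|+b)$ over the misclassified points.

Lemma 1 and the identity $g(-s)=g(s)-s$ give

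$$(1-\rho)G=\rho\,(t+b-H).\tag{6}$$

We first show that $t$ and $b$ are both large. Since $\varphi$ is convex on $[0,\infty)$, the misclassified points contribute at least $\rho\varphi(t)\ge\rho e^{-t}/2$ to $D$. Hence $t\ge M-\log(2/\rho)$, and (6) gives $G\ge\kappa/3$ for small $\rho$.

As $g\le\kappa$, at least one sixth of the correct points then have $g(m_i-b)\ge\kappa/6$. These points have $m_i\le b+5$, because $g(5)<\kappa/6$. Therefore $D\ge(1-\rho)\varphi(b+5)/6$, which gives $b\ge M-O(1)$.

Inserting both bounds in (6) gives $G\ge\kappa-o(1)$. The nonnegative function $\kappa-g$ is bounded away from zero outside any neighborhood of $1+\kappa$. So all but a vanishing fraction of the correct points have $m_i=b+1+\kappa+o(1)$.

Since $b\to\infty$, we also have $H\to0$. Then (6) and $G\le\kappa$ give $t+b\le2M-\kappa+o(1)$. By the arithmetic–geometric mean inequality,

$$D\ge(1-o(1))\big(e^{-b-1-\kappa}+\rho e^{-t}\big)\ge(2-o(1))\sqrt\rho\,e^{-(t+b+1+\kappa)/2}\ge(2-o(1))\sqrt\rho\,e^{-M-1/2}.$$

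**Upper bound in (3).** Define $b,t$ by $b+t=\tau(\rho)$ and $b+1+\kappa=t+\log(1/\rho)$. Both tend to infinity. Put a fraction $1-\rho$ of the points at $b+1+\kappa$ and the rest at $-t$, and take $\varepsilon=b$. The two-point rule gives $w_\varepsilon=1$, whose error is $\rho$. By (5),

$$D=(1-\rho)\varphi(b+1+\kappa)+\rho\varphi(t)=(2+o(1))\sqrt\rho\,e^{-(\tau+1+\kappa)/2}=(2+o(1))\sqrt\rho\,e^{-M-1/2}.$$

**Proof of (4).** Now let $m_i=w_0^Tx_i$, and put $\Lambda=2\log(1/\rho)\ge1+\kappa$. If $m_i\le0$, then $g(m_i)\le-|m_i|/2$ and $\varphi(|m_i|)\ge1/2-|m_i|/4$. Hence

$$g(m_i)+\tfrac12\le\Lambda\varphi(|m_i|).$$

If $m_i>0$, treating the cases $m_i\le\Lambda$ and $m_i>\Lambda$ separately gives

$$g(m_i)\le\Lambda\varphi(m_i)+g(\Lambda)\le\Lambda\varphi(m_i)+\Lambda\rho^2.$$

Averaging and using $\sum_ig(m_i)=0$ gives $\rho/2\le\Lambda(D(w_0)+\rho^2)$. ∎

### B.2 PROOF OF PROPOSITION 1

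Let $R=\max_i\|x_i\|$, and let $q_1,\dots,q_n$ be the adversarial margins of the unflipped points. Take the inner product of (2) with a unit vector of margin $\gamma$. Since $\varphi\le1$,

$$(1-\rho)(\gamma-\varepsilon)\sum_{i=1}^n\varphi(q_i)\le\rho n(R+\varepsilon).$$

So $q_{\min}=\min_iq_i\ge\log(1/\rho)-O(1)$. The definition of $\gamma$ gives $q_{\min}\le(\gamma-\varepsilon)\|w_\varepsilon\|$. Hence, for every $i$,

$$w_\varepsilon^Tx_i\ge q_{\min}+\varepsilon\|w_\varepsilon\|\ge\frac\gamma{\gamma-\varepsilon}\,q_{\min}\ge\frac\gamma{\gamma-\varepsilon}\log\frac1\rho-O(1).$$

Thus exactly the flipped points are misclassified, and the confidence bound holds at both $x_i$ and $-x_i$. ∎

### B.3 PROOF OF PROPOSITION 2

Both objectives are convex and coercive, as in Appendix A. Since $\mathcal L_0'(0)<0$, a standard minimizer $w$ is positive. It satisfies $(N-1)\varphi(w)=\frac12\varphi(-w/2)\ge\frac12\varphi(0)$. The tail bound on $\varphi$ gives $w\le\log N+O(1)$.

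Let $L$ be a Lipschitz constant of $\varphi$. For $0<w\le c\sqrt N$ with $c\le1$,

$$\begin{aligned}N\mathcal L_\varepsilon'(w)&=-\frac{N-1}{\sqrt N}\,\varphi\Big(\frac w{\sqrt N}\Big)+\Big(\frac12+\varepsilon\Big)\varphi\Big(-\Big(\frac12+\varepsilon\Big)w\Big)\\&\le-\frac{\sqrt N}2\varphi(1)+\frac32\varphi(0)+\frac94Lc\sqrt N.\end{aligned}$$

This is negative for a small fixed $c$ and all large $N$. By convexity, every minimizer is at least $c\sqrt N$. ∎

## C DATASETS WITH PRESCRIBED MINIMIZERS

**Lemma 2.** *Let $V:\Omega\to\mathbb R^k$ be a map such that no nonzero linear functional is nonnegative on $V(\Omega)$. Let $Z_0\subset\Omega$ be finite.*

*(i) There are a finite set $Z\supset Z_0$ and positive weights $c_z$ with $\sum_{z\in Z}c_zV(z)=0$.*

*(ii) If $\Omega$ is a Euclidean space and $V$ is $C^1$, the weights can be chosen to be integers.*

*Proof.* A convex cone other than $\mathbb R^k$ lies in a closed half-space through the origin. So the convex cone generated by $V(\Omega)$ is $\mathbb R^k$. It contains $-\sigma$, where $\sigma=\sum_{z\in Z_0}V(z)$. This proves (i).

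For (ii), finitely many values of $V$ already generate $\mathbb R^k$ as a cone, namely those needed to express the vectors $\pm e_j$. Rounding coefficients down shows that every vector lies within a fixed distance $R$ of a nonnegative integer combination of these values.

The directional derivatives of $V$ span $\mathbb R^k$. Otherwise some nonzero functional would be constant on $V(\Omega)$, and it or its negative would be nonnegative there. We can therefore choose points $z_j$ and directions $\xi_j$ for which

$$(t_1,\dots,t_k)\mapsto\sum_{j=1}^kV(z_j+t_j\xi_j)$$

has an invertible Jacobian at zero. By the inverse function theorem, the sums of $k$ values of $V$ cover some open ball $B(y,r)$. Repeating each summand $n$ times, the sums of $nk$ values cover $B(ny,nr)$.

Choose $n>R/r$, and let $S$ be a nonnegative integer combination within $R$ of $-ny-\sigma$. Then $-S-\sigma\in B(ny,nr)$, so this vector is a sum of values of $V$. Adding $S$ and $\sigma$ gives the required relation. ∎

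**Definition 2** (Certificate). *A certificate for $(a,b)$ is a nonzero vector $(\alpha,\beta,\gamma,\delta)$ such that, for all $p,q\in\mathbb R$,*

$$\Gamma(p,q):=\varphi(p)\big(\alpha p+\beta(q+b)\big)+\varphi(q)\big(\gamma q+\delta(p-a)\big)\ge0.\tag{7}$$

**Lemma 3.** *Let $u,w\in\mathbb R^2$ be linearly independent, and put $a=u^Tw/\|w\|$ and $b=\|w\|$. If $(a,b)$ has no certificate, then some overlapping dataset in $\mathbb R^2$ has $w_0=u$ and $w_1=w$.*

*Proof.* Define the $C^1$ map

$$V(x)=\Big(\varphi(u^Tx)\,x,\ \ \varphi(w^Tx-b)\,(x-w/b)\Big)\in\mathbb R^4.$$

Every linear functional on $\mathbb R^4$ is the inner product with some $(\alpha u+\beta w,\ \gamma w+\delta u)$. Its value at $V(x)$ is $\Gamma(p,q)$, where $p=u^Tx$ and $q=w^Tx-b$. The pair $(p,q)$ ranges over all of $\mathbb R^2$.

Lemma 2(ii), with $Z_0$ a basis, therefore gives a spanning dataset with $\sum_iV(x_i)=0$. Suppose $h^Tx_i\ge0$ for all $i$. Then $\sum_i\varphi(u^Tx_i)x_i=0$ forces $h^Tx_i=0$ for all $i$, so $h=0$. The dataset is thus overlapping, and Lemma 1 identifies both minimizers. ∎

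Multiplying the data and the radius by $\varepsilon$ divides the minimizers by $\varepsilon$. It is therefore enough to prove Theorems 2(ii) and 4 for $\varepsilon=1$.

## D PROOFS OF THEOREM 2 AND COROLLARY 1

Throughout this section the loss is logistic. For $a,b\ge0$, put

$$F(p,q)=\varphi(p)(b-s)+\varphi(q)(s-a),\qquad s=p-q.$$

**Lemma 4.** *If $b>\Psi(a)$, or if $b=\Psi(a)$ and $a>0$, then $F>0$ everywhere. If $b<\Psi(a)$, then $(a,b)$ has no certificate.*

*Proof.* Let $r=\varphi(q)/\varphi(p)=(1+e^{q+s})/(1+e^q)$. For $s\ne0$ this lies strictly between $1$ and $e^s$. It tends to $e^s$ as $q\to\infty$ with $s$ fixed. We have

$$F/\varphi(p)=b-J,\qquad J=s+(a-s)r=a+(a-s)(r-1).$$

If $s\notin(0,a)$, then $J\le a$. If $s\in(0,a)$, then $J<s+(a-s)e^s\le\Psi(a)$. Since $\Psi(0)=0$ and $\Psi(a)>a$ for $a>0$, the first claim follows.

Now let $b<\Psi(a)$. Choosing $s$ to attain $\Psi(a)$ and taking $q$ large makes $F$ negative. Also $F(p,0)\to\infty$ as $p\to\infty$. So $F$ takes both signs.

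Suppose (7) holds. For fixed $s$ and $q\to\infty$,

$$\frac{\Gamma(q+s,q)}{qe^{-q}}\to(\alpha+\beta)e^{-s}+(\gamma+\delta).$$

Since $s$ is arbitrary, $\alpha+\beta\ge0$ and $\gamma+\delta\ge0$. For fixed $c,c'>0$ and $M\to\infty$,

$$\frac{\Gamma(-Mc,-Mc')}{M}\to-(\alpha+\delta)c-(\beta+\gamma)c'.$$

Hence $\alpha+\delta\le0$ and $\beta+\gamma\le0$. Each of these two pairs of sums adds up to $\alpha+\beta+\gamma+\delta$, so all four sums vanish. It follows that $\beta=\delta=-\alpha=-\gamma$ and $\Gamma=\beta F$. As $F$ takes both signs, all four coefficients are zero. ∎

*Proof of Theorem 2(i).* Put $u=w_{\varepsilon'}$ and $w=w_\varepsilon$. Let $p_i$ and $q_i$ be their adversarial margins, each at its own radius. Set $a=(\varepsilon-\varepsilon')\|u\|$, $b=(\varepsilon-\varepsilon')\|w\|$ and $s_i=p_i-q_i$.

For any $v$ with $\|v\|\le1$,

$$w^T(x_i-\varepsilon'v)\ge q_i+b,\qquad u^T(x_i-\varepsilon v)\ge p_i-a.$$

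Take the inner product of condition (2) for $u$ with $w$, and of condition (2) for $w$ with $u$. This gives

$$\sum_i\varphi(p_i)(q_i+b)\le0,\qquad\sum_i\varphi(q_i)(p_i-a)\le0.$$

Subtract $\sum_ig(p_i)=0$ from the first inequality and $\sum_ig(q_i)=0$ from the second, and add the results. We obtain $\sum_iF(p_i,q_i)\le0$. The first claim of Lemma 4 completes the proof. ∎

*Proof of Theorem 2(ii).* Suppose $0<b<\Psi(a)$. Choose a small $\theta>0$ with $b<\Psi(a\cos\theta)$. Take vectors $u,w$ of norms $a,b$ at angle $\theta$. By Lemma 4, $(a\cos\theta,b)$ has no certificate, so Lemma 3 supplies the dataset.

For $b=0$, take any such dataset and append copies of the point $0$ until $\|\bar x\|\le1$. This leaves $w_0$ unchanged and makes $w_1=0$. ∎

*Proof of Corollary 1.* For the upper bound we may take $\varepsilon>0$. Let $a=\varepsilon\|w_0\|$ and $b=\varepsilon\|w_\varepsilon\|$. By overlap, some adversarial margin satisfies $q_j\le-b$, so $g(q_j)\le\kappa-b$. Since $\sum_ig(q_i)=0$ and $g\le\kappa$, we get $b\le\kappa N$.

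Put $a_N=\log(\kappa N)$. If $a\ge a_N$, then $b/a\le\kappa N/a_N$. The function

$$\Psi(a)/a=\max_{0\le\theta\le1}\{\theta+(1-\theta)e^{\theta a}\}$$

is nondecreasing. So if $a\le a_N$ and $N$ is large, Theorem 2 gives

$$\frac ba\le\frac{\Psi(a_N)}{a_N}\le\frac{\kappa N/e+a_N}{a_N}\le\frac{\kappa N}{a_N}.$$

For the lower bound, put $N-1$ points at $1$ and one point at $-c$, where $c=1/\log N$. The two-point rule shows that

$$w=\frac{\tau(1/N)+1+\kappa}{1+c}=(\kappa+o(1))N$$

is the minimizer at radius $1-(1+\kappa)/w$. The standard minimizer is positive and satisfies $(N-1)\varphi(w_0)=c\,\varphi(-cw_0)\ge c/2$. Hence $w_0\le\log(2N/c)=(1+o(1))\log N$. ∎

## E PROOF OF THEOREM 3

Under (a), $\log\mathcal L_\varepsilon(w)=\log\mathcal L_0(w)+\lambda\varepsilon\|w\|$. Compare $w_\varepsilon$ and $w_{\varepsilon'}$ in both objectives and add the two inequalities. This gives $(\varepsilon-\varepsilon')(\|w_\varepsilon\|-\|w_{\varepsilon'}\|)\le0$, which is (b). Clearly (b) implies (c).

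Assume (c) and fix $a>0$. For each $b>a$, there are linearly independent $u,w\in\mathbb R^2$ with $u^Tw/\|w\|=a$ and $\|u\|<\|w\|=b$. By (c) and Lemma 3, $(a,b)$ has a certificate. Normalize these certificates to unit length and let $b\downarrow a$. A subsequential limit is a certificate for $(a,a)$.

For this certificate, put $A=\alpha+\beta$ and $B=-(\gamma+\delta)$. Inequality (7) becomes

$$\Gamma(p,q)=Ag(p)-Bg(q)+(p-q-a)\big(\delta\varphi(q)-\beta\varphi(p)\big)\ge0.\tag{8}$$

On the line $p=q+a$ it gives

$$Ag(q+a)\ge Bg(q)\qquad\text{for all }q.\tag{9}$$

Taking $q=0$ and $q=-a$ shows that $A,B\ge0$.

Suppose $A>0$. Taking $q=-2a$ in (9) gives $B>0$. Also $B<A$, since otherwise the positive sequence $g(na)$ would be nondecreasing and could not tend to zero. Iterating (9) on the negative axis gives

$$|g(q-na)|\ge(A/B)^n|g(q)|\qquad(q<0).$$

Take $q_n=-n^2$ and $p_n=q_n-na$. Then $p_n/q_n\to1$ and $\varphi(q_n)/\varphi(p_n)\to0$. By (7), $\Gamma(p_n,q_n)/|g(p_n)|\to-A<0$, a contradiction.

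So $A=0$, and (9) with $q>0$ gives $B=0$. Since the certificate is nonzero, $(\beta,\delta)\ne(0,0)$. Letting $p$ approach $q+a$ from both sides in (8) gives

$$\delta\varphi(q)=\beta\varphi(q+a)\qquad\text{for all }q.$$

Thus $\varphi(q+a)/\varphi(q)=\varphi(a)/\varphi(0)$ for all $q$ and all $a>0$. Differentiating at $a=0$ gives $\varphi'=-\lambda\varphi$ for a constant $\lambda$. Strict convexity gives $\lambda>0$, and $\ell(\infty)=0$ gives (a). ∎

## F PROOF OF THEOREM 4

Take $\varepsilon=1$ and $\theta=a/3$. Define sum-zero triples $U$ and $W$ by

$$u^1-u^2=2\theta e_1+\theta e_2,\quad u^1-u^3=\theta e_3,\quad w^1-w^2=\theta e_1,\quad w^1-w^3=2be_4.$$

These four vectors form a basis of $\mathbb R^4$. Moreover $\|U\|=\sqrt6\,\theta<a$ and $\|W\|>b$.

For each labelled point $(x,y)$, choose a maximizer $z=z(x,y)$ of $c(W;x+z,y)$ over the unit ball. Define

$$V(x,y)=-\big(\nabla c(U;x,y),\ \nabla c(W;x+z,y)\big),$$

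where the gradients are taken in the weights with $z$ held fixed. This is a pair of sum-zero triples.

We check the hypothesis of Lemma 2. Let $(S,T)$ be a pair of sum-zero triples whose inner product with every $V(x,y)$ is nonnegative. Writing $\pi_k$ for the softmax probabilities, this means

$$\sum_{k\ne y}\pi_k(U;x)\,(S^y-S^k)^Tx+\sum_{k\ne y}\pi_k(W;x+z)\,(T^y-T^k)^T(x+z)\ge0.\tag{10}$$

We show that $S=T=0$.

**Step 1: reduction to a pair of classes.** Let $\{i,j,k\}=\{1,2,3\}$. Put $u=u^i-u^j$, $w=w^i-w^j$, $v=w/\|w\|$, $s=S^i-S^j$ and $t=T^i-T^j$. Let $E_{ij}=\operatorname{span}(u,w)$.

Consider $x=x_0+M\xi$, where $x_0\in E_{ij}$, and where $\xi\in E_{ij}^\perp$ satisfies

$$(u^i-u^k)^T\xi>0,\qquad(w^i-w^k)^T\xi>0.$$

Such $\xi$ form a nonempty open subset of $E_{ij}^\perp$, because $u,\ w,\ u^i-u^k,\ w^i-w^k$ form a basis.

As $M\to\infty$, the probability of class $k$ decays exponentially under both $U$ and $W$, uniformly over perturbations in the unit ball. So $c(W;x+z,i)$ converges uniformly in $z$ to $\log(1+e^{-w^T(x_0+z)})$. The unique maximizer of this limit is $-v$, and hence $z(x,i)\to-v$. Similarly, $z(x,j)\to v$.

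Divide (10) by $M$ and pass to the limit for $y=i$ and for $y=j$. With the logistic $\varphi$, we get

$$\varphi(u^Tx_0)\,s^T\xi+\varphi(w^Tx_0-\|w\|)\,t^T\xi\ge0,$$

$$\varphi(-u^Tx_0)\,s^T\xi+\varphi(-w^Tx_0-\|w\|)\,t^T\xi\le0.$$

The numbers $u^Tx_0$ and $w^Tx_0$ can be chosen freely. In each inequality, the ratio of the two coefficients can therefore be any positive number. Hence $s^T\xi=t^T\xi=0$ on an open subset of $E_{ij}^\perp$, and so $s,t\in E_{ij}$.

We can now pass to the limit in (10) for $y=i$ without dividing by $M$:

$$\varphi(u^Tx_0)\,s^Tx_0+\varphi(w^Tx_0-\|w\|)\,t^T(x_0-v)\ge0\qquad(x_0\in E_{ij}).\tag{11}$$

**Step 2: the functional vanishes.** Take $(i,j)=(1,2)$, so that $u^Tv=2\theta$ and $\|w\|=\theta$. Write $s=\alpha u+\beta w$ and $t=\gamma w+\delta u$. Then (11) is inequality (7) for the pair $(2\theta,\theta)$. Since $\theta<\Psi(2\theta)$, Lemma 4 gives $S^1=S^2$ and $T^1=T^2$.

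By Step 1,

$$S^1-S^3=S^2-S^3\in E_{13}\cap E_{23}=\{0\}.$$

The same holds for $T$. Both triples have sum zero, so $S=T=0$.

**Step 3: the dataset.** Apply Lemma 2(i) with $Z_0=\{(3e_r,1):1\le r\le4\}$. We obtain a finite weighted dataset with $\sum_{(x,y)}c_{x,y}V(x,y)=0$. The gradient at a maximizing perturbation is a subgradient of the maximum. Hence $U$ minimizes the weighted standard objective and $W$ minimizes the weighted adversarial objective.

Both objectives are strictly convex for any positive weights. To see this, let $H\ne0$ be a sum-zero triple, and choose a nonzero difference $h=H^j-H^k$. Some coordinate has $|h_r|\ge\|h\|/2$, so $h^T(3e_r+z)\ne0$ whenever $\|z\|\le1$. Each loss $c(\,\cdot\,;3e_r+z,1)$ is then strictly convex along $H$. So is their maximum over $z$, because it is attained.

Finally, choose small closed balls around $U$ and $W$ on which $\|\cdot\|<a$ and $\|\cdot\|>b$, respectively. Each objective is strictly larger on the boundary of its ball than at the center. By compactness, this remains true when the weights are replaced by sufficiently close positive rationals. By convexity, the new unique minimizers lie inside the balls. Clearing denominators and repeating points gives an unweighted dataset. ∎
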